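# Finding the Worst Data Source for Any Training Algorithm: Optimal Regret with Reused Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data collection alternates between training a model and buying labels from the source on which that model is worst. That source must be identified from stored labels that have already influenced the model, and existing guarantees pay for this dependence with the complexity of the model class. We show that the payment can be avoided. We give an upper-confidence-bound (UCB) rule whose selection regret over $K$ sources and $T$ rounds, measured in true risk, is $\tilde O(\sqrt{KT})$ for every bounded loss, every model class and every training algorithm. The rule uses a holdout that repairs its own overfitting and is charged only when its source is selected. We also determine how long labels must be hidden. If audit labels reach the trainer after $m$ rounds and the class has $e^d$ models, the optimal regret is $\tilde\Theta(T\min\{1,\sqrt{K/(m+T/d)}\})$.

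## 1. Introduction

A model deployed across several environments is often judged by the one where it performs worst. When annotation is expensive, it is natural to spend each new label on the source where the current model has the largest risk. Zang et al. (2025) formalize this loop as a contextual bandit in which the arms are sources and the context is the model. They observe that stored labels can be re-evaluated on every new model, so the changing context should not make the bandit harder than a stationary one.

Their example of three traffic cameras also shows the difficulty. A detector trained for many epochs on frames from one camera may fit those frames perfectly and still fail on that camera. Setting validation frames aside does not close the gap: they decide which camera is annotated next, which changes the next detector, which is then evaluated on the same frames. Zang et al. bound the bandit regret in terms of empirical losses. They leave the passage to true risks to a *generalization regret* (their Equation (21)), which scales with the square root of the model complexity. It is vacuous when that complexity exceeds the number of labels.

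In this paper, we prove that the stationary rate holds for true risks, with no assumption on the model or on how it is trained. Some labels must be hidden from the trainer for a while, and we find the rate for every length of delay, up to logarithmic factors.

### 1.1. Related Work

**Robust Learning and Bandits.** For convex group distributionally robust optimization, adversarial bandit methods attain error $\tilde O(\sqrt{K/T})$ (Haghtalab et al., 2022; Soma et al., 2022). They control an average of the iterates and do not identify the worst source of the current model. Abernethy et al. (2022) do sample from the currently worst group, at the price of a uniform convergence term. Re-evaluating old observations in new contexts is called *cross-learning* by Balseiro et al. (2019). They obtain $\tilde O(\sqrt{KT})$ regret for contexts fixed in advance, whereas our contexts depend on past selections.

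**Adaptive Data Analysis.** The reusable holdout of Dwork et al. (2015) uses the sparse vector technique to charge only for queries that cross a threshold. With the transfer theorem of Bassily et al. (2016), it has error $\tilde O(c^{1/4}/\sqrt N)$ after $c$ crossings on $N$ samples. In data collection $c\approx N$, so this error is $N^{-1/4}$.

The closest technique to ours is that of Gribelyuk et al. (2026). They use differential privacy to show that a sample admits weights whose weighted averages answer all adaptive queries accurately. We also combine privacy with reweighting, and we claim nothing new for the problem of answering every query. That problem is too demanding for our purpose: answering $T$ queries from $N$ samples forces error $\Omega(\min\{1,\sqrt T/N\})$ on large domains (Steinke & Ullman, 2015; see Bassily et al., 2016). Table 1 shows what the usual UCB summation gives for each radius.

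*Table 1.* Radius of a source selected $N$ times, and the resulting regret bound, without logarithms.

| Confidence bound | Radius | Regret |
|---|---|---|
| Uniform convergence over $e^d$ models | $\sqrt{d/N}$ | $\sqrt{dKT}$ |
| Reusable holdout | $N^{-1/4}$ | $K^{1/4}T^{3/4}$ |
| Best possible holdout answering every query | $\sqrt T/N$ | $K\sqrt T$ |
| This paper | $1/\sqrt N$ | $\sqrt{KT}$ |

Updating weights only after a noisy test detects disagreement is an idea from private multiplicative weights (Hardt & Rothblum, 2010). Our Lemma 4.3 is a form of sparse vector accounting (see also Cohen & Lyu, 2023).

### 1.2. Contributions

- We give a polynomial-time rule whose $N$-th selection of a source is within $\tilde O(1/\sqrt N)$ of the worst source, against any trainer. This yields regret $\tilde O(\sqrt{KT})$, and only $\tilde O(K/\Delta^2)$ selections that are wrong by more than $\Delta$.
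- We characterize the optimal selection regret as a function of the delay and the class size. With no delay, the complexity factor is unavoidable.
- We deduce that any online learner's regret bounds the minimax regret of its actual iterates, up to $\tilde O(\sqrt{KT})$.

## 2. Problem Statement

**Notations.** There are $K$ unknown distributions $\mathcal D_1,\dots,\mathcal D_K$ on a space $\mathbb X$, a set of models $\Theta$, and a loss $\ell:\Theta\times\mathbb X\to[0,1]$. The risk on source $k$ is $\mu_k(\theta):=\mathbb E_{X\sim\mathcal D_k}\ell(\theta,X)$. All maps are assumed measurable.

**Algorithm Framework.** A *trainer* produces models and a *selector* buys labels. An integer $0\le m\le T$, the *embargo*, specifies how long some labels are withheld.

---
**Algorithm 1** Data Collection with Embargo $m$

For $t=1,\dots,T$:

1. The trainer announces $\theta_t\in\Theta$.
2. The selector announces a source $k_t$, and optionally a risk bound $U_t$.
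3. The selector receives two fresh independent samples from $\mathcal D_{k_t}$: a *training sample* $X_t$ and an *audit sample* $X'_t$.
4. The trainer receives $X_t$, and also $X'_{t-m}$ if $t>m$.

---

The trainer is an arbitrary randomized algorithm. It may replay or memorize its data, and it may even know the distributions. It never lacks more than $m$ of the purchased labels. The case $m=0$ is the framework of Zang et al. (2025) with batch size two.

**Performance Metric.** We measure selections by true risks.

**Definition 2.1** (Selection and Minimax Regret). The gap in round $t$ is $g_t:=\max_k\mu_k(\theta_t)-\mu_{k_t}(\theta_t)$. The selection regret and the minimax regret are

$$R_s:=\sum_{t=1}^Tg_t,\qquad R:=\sum_{t=1}^T\max_k\mu_k(\theta_t)-T\inf_\theta\max_k\mu_k(\theta).$$

The second quantity is the objective of Zang et al. The first is the part of it for which the selector is responsible (Corollary 3.3).

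## 3. Algorithms and Main Results

**Chained Holdout.** Each source is guarded by a holdout that answers threshold queries $(\phi,u)$, where $\phi:\mathbb X\to[0,1]$ and $u\in\mathbb R$. It should answer *alarm* when the mean of $\phi$ is well above $u$, and *pass* when it is well below.

The parameters are integers $1\le n\le c$ and a real number $\Lambda\ge1$. Set

$$L:=\lceil\log_2c\rceil+2,\qquad a:=\frac{26\Lambda^2\sqrt c}{n},\qquad r:=3La.\tag{1}$$

The holdout has $L$ *levels*. Level $j$ has samples $x_{j,1},\dots,x_{j,n}$ and a weight function $w_j:\mathbb X\to[0,2]$, initially equal to $1$. Its estimate for the current query is

$$Y_j:=\frac1n\sum_{i=1}^nw_j(x_{j,i})\,\phi(x_{j,i}).$$

Let $\mathrm{Coin}(y)$ be a fresh coin with heads probability $1/(1+e^{-\Lambda y/a})$. Let $\mathrm{clip}$ denote pointwise projection onto $[0,2]$.

---
**Algorithm 2** Chained Holdout, on Query $(\phi,u)$

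1. Scan the pairs $(j,s)\in\{1,\dots,L-1\}\times\{-1,1\}$ in a fixed order, tossing $\mathrm{Coin}(s(Y_j-Y_{j+1})-2a)$ for each.
2. At the first head, *repair link $j$* as follows, and restart Step 1:
$$w_j\leftarrow\mathrm{clip}(w_j-sa\phi),\qquad w_{j+1}\leftarrow\mathrm{clip}(w_{j+1}+sa\phi/2).$$
3. After a scan with no head, toss $\mathrm{Coin}(Y_1-u)$. Answer *alarm* on heads and *pass* on tails.

---

The weights persist between queries. If the total number of repairs reaches $c$, the holdout *breaks*: it stops tossing coins and always answers alarm. An implementation needs the weights only at the stored samples.

**Repaired UCB Selection.** The selector lowers a common threshold until one source raises an alarm. Each round therefore produces at most one alarm, and that alarm buys a new audit sample for the source that raised it.

---
**Algorithm 3** Repaired UCB (R-UCB)

Set $\Lambda:=\ln(17T^9/\delta)$ and $h:=1/\lceil\sqrt T\rceil$. Initially no source has a holdout. In round $t$:

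1. If some source has no holdout, select it and report $U_t=1$.
2. Otherwise, for $u=1-h,1-2h,\dots,0$, send the query $(\ell(\theta_t,\cdot),\,u-r_k)$ to each source $k$ in turn. Here $r_k$ is the radius (1) of its holdout. At the first alarm, stop, select that source and report $U_t=u+h$. If there is no alarm, select source $1$ and report $U_t=0$.
3. If the selected source has now been selected $c\in\{2,4,8,\dots\}$ times, discard its holdout and put $n:=\lfloor c/(2L)\rfloor$. If $n\ge1$ and $a\le1$, build a new holdout from its latest $c/2$ audit samples.

---

Let $N_t$ be the number of times that source $k_t$ has been selected, including round $t$.

**Theorem 3.1** (Selection Against Any Trainer). *Let $m=T$ and $\delta\in(0,1)$. For all sources, model classes and trainers, with probability at least $1-\delta$, R-UCB satisfies in every round*

$$U_t-\frac{900\Lambda^4}{\sqrt{N_t}}\le\mu_{k_t}(\theta_t)\le\max_k\mu_k(\theta_t)\le U_t.\tag{2}$$

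*On this event $R_s\le1800\Lambda^4\sqrt{KT}$. Moreover, for every $\Delta>0$, each source is selected with $g_t>\Delta$ at most $(900\Lambda^4/\Delta)^2$ times.*

Thus every model receives a valid certificate of its worst-source risk. A source that always stays a constant below the worst one consumes only polylogarithmically many labels, although it is tested in up to $T$ adaptive rounds.

We next vary the embargo. For a given class and loss, consider the least expected selection regret that a selector can guarantee against all sources and trainers. Let $V(K,T,m,d)$ be its supremum over data spaces, losses and classes with $|\Theta|\le e^d$.

**Theorem 3.2** (Optimal Regret for Every Embargo). *Let $K,T\ge2$, $0\le m\le T$ and $d\ge2\ln T$. For an absolute constant $C$,*

$$10^{-4}\ \le\ \frac{V(K,T,m,d)}{T\min\left\{1,\sqrt{K/(m+T/d)}\right\}}\ \le\ C\ln^4T.$$

The effective sample size is $m+T/d$. Up to logarithms, a hidden label keeps its full value throughout the embargo, and a label seen by the trainer keeps a $1/d$ fraction of it. With $m=0$ and $d\ge T/K$, every selector can be forced to have linear selection regret. With $m\approx T/\ln T$, a vanishing fraction of the budget is withheld and the regret is $\tilde O(\sqrt{KT})$. The proofs are in Appendices A.2 and A.3.

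**Corollary 3.3** (Minimax Regret). *Let $T\ge2$, $m=T$ and $\delta=1/T$. Under R-UCB, every trainer satisfies*

$$\mathbb E[R]\le\mathbb E\left[\sum_{t=1}^T\ell(\theta_t,X_t)-\inf_\theta\sum_{t=1}^T\ell(\theta,X_t)\right]+O(\sqrt{KT}\ln^4T).$$

The first term is the trainer's ordinary online regret on the collected stream. There is no generalization term and no averaging of models. For convex $G$-Lipschitz losses on a convex set of diameter $D$, projected gradient descent on the newest sample makes this term at most $DG\sqrt T$ in every dimension (Zinkevich, 2003).

*Remark* 3.4. For nonconvex risks, Zang et al. obtain Pareto stationarity, which holds for any selection rule. With R-UCB and weakly convex risks, plain stochastic gradient descent reaches an $\epsilon$-stationary point of the worst-source risk itself with $\tilde O(K/\epsilon^4)$ labels. Appendix A.5 gives the statement and proof.

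## 4. Proof of Main Results (Theorem 3.1)

The main step is the following guarantee for one holdout. An *analyst* chooses queries adaptively and has no access to the holdout's samples or coins except through its answers.

**Proposition 4.1** (Holdout Validity). *Suppose the $Ln$ samples are i.i.d. from $\mathcal D$, $a\le1$, and $Q\ge c$. Let an analyst ask at most $Q$ queries, stopping no later than the $c$-th alarm. With probability at least $1-17Q^4e^{-\Lambda}$, the holdout does not break and every answer satisfies*

$$\text{alarm}\ \Rightarrow\ \mathbb E_{\mathcal D}\phi\ge u-r,\qquad\text{pass}\ \Rightarrow\ \mathbb E_{\mathcal D}\phi\le u+r.$$

The alarms may reveal enough to bias the first level badly, and repairs pass that bias down the chain. We show that each repair removes more from a quadratic potential than its own information leak can restore. Deeper repairs remove exponentially more, so the last level is never reached and remains accurate.

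**Setup.** Condition on the analyst's randomness, and stop the run if the holdout breaks. The *transcript* $\tau$ is the sequence of all coin outcomes. It determines the queries and the weight functions on all of $\mathbb X$.

Let $M_0$ count the alarms, let $M_j$ count the repairs of link $j$, and put $M_L:=0$. Define

$$H_j:=M_{j-1}+M_j,\qquad W:=\sum_{j=1}^{L-1}2^jM_j.$$

Then $H_j\le2c$ counts the heads among the coins that involve $Y_j$. Also,

$$2c\le2^{L-1}<4c,\qquad\sum_{j=1}^L2^j<16c,\qquad W\le4c^2.\tag{3}$$

Call a toss of $\mathrm{Coin}(y)$ *faulty* if it shows heads when $y<-a$, or tails when $y>a$. Given the past, this has probability at most $e^{-\Lambda}$. Each scan ends in a repair or an answer, and $L\le2c$, so there are at most $2L(Q+c)\le8Q^2$ tosses. The event $F$ that none is faulty therefore satisfies

$$\Pr(F^c)\le8Q^2e^{-\Lambda}.\tag{4}$$

**Potential.** Write $v_j:=w_j-1$. Let $o_j(x)\ge0$ be the total amount removed from $w_j(x)$ by clipping at $2$. Draw a fresh $z\sim\mathcal D$ and, at the end of the run, set

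$$Z_{j,i}:=2(v_j+o_j)(z)-(2v_j+v_j^2+4o_j)(x_{j,i}).$$

Since $|v_j|\le1$ and $o_j\le ac\le c$, we have $|Z_{j,i}|\le11c$.

**Lemma 4.2** (Dissipation). *On $F$,*

$$\frac{a^2}2W\le\sum_{j=1}^L\frac{2^j}n\sum_{i=1}^nZ_{j,i}.$$

*Proof.* Consider the potential

$$\mathcal E:=\sum_j\frac{2^j}n\sum_i(w_j^2-1+4o_j)(x_{j,i}),$$

which starts at zero. On $F$, a repair of link $j$ with sign $s$ occurs only if $s(Y_j-Y_{j+1})\ge a$. Before clipping, it changes $\mathcal E$ by at most

$$2^j(-2saY_j+a^2)+2^{j+1}(saY_{j+1}+a^2/4)\le-2^ja^2/2.$$

Clipping at $0$ does not increase $\mathcal E$. Neither does clipping at $2$, because $(2+y)^2\ge4+4y$. Hence $a^2W/2\le-\mathcal E$ at the end of the run.

Next consider $\sum_j2^j(v_j+o_j)(z)$, which also starts at zero. The two unclipped updates of a repair cancel in this sum. Clipping at $2$ preserves it, and clipping at $0$ can only increase it. It is therefore nonnegative. Adding twice this sum to $-\mathcal E$, and using $w_j^2-1=2v_j+v_j^2$, proves the lemma. $\square$

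**Exposure of One Sample.** Fix $(j,i)$, write $x:=x_{j,i}$, and condition on the other samples. Let $p(\tau\mid x)$ be the probability of the transcript. Every coin has both outcomes with positive probability, so we may define

$$\Gamma:=\frac{p(\tau\mid z)}{p(\tau\mid x)},\qquad\mathcal G:=\{H_j=0\}\cup\left\{|\ln\Gamma|\le\tfrac6{13}\sqrt{H_j/c}\right\}.$$

**Lemma 4.3** (Exposure). $\Pr(\mathcal G^c)\le4ce^{-\Lambda}$.

The proof is an exponential supermartingale argument, given in Appendix A.1. The ratio $\Gamma$ may differ from $1$ by a constant. The next lemma shows that the potential pays only for the square of this difference.

**Lemma 4.4** (Exchange). *For every event $B$ determined by $\tau$,*

$$\mathbb E[\mathbf 1_BZ_{j,i}]\le\mathbb E[\mathbf 1_BH_j]/c+44c^2e^{-\Lambda}.$$

*Proof.* Since $x$ and $z$ are i.i.d., exchanging their names gives

$$\mathbb E f(z,x,\tau)=\mathbb E[\Gamma f(x,z,\tau)]$$

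for bounded $f$. For fixed $\tau$, the exchange leaves $B$, $\mathcal G$ and the functions $v_j,o_j$ unchanged. Applying it to the first term of $Z_{j,i}$ gives

$$\mathbb E[\mathbf 1_{B\cap\mathcal G}Z_{j,i}]=\mathbb E\left[\mathbf 1_{B\cap\mathcal G}\left(2(\Gamma-1)v_j(x)-v_j(x)^2+(2\Gamma-4)o_j(x)\right)\right].$$

If $H_j=0$, then $v_j=o_j=0$ and the integrand vanishes. Otherwise, on $\mathcal G$ we have $|\ln\Gamma|\le6\sqrt2/13<\ln2$, so the last term is nonpositive. The first two terms sum to at most

$$(\Gamma-1)^2\le4(\ln\Gamma)^2\le H_j/c.$$

Finally, $\mathcal G^c$ contributes at most $11c\cdot4ce^{-\Lambda}$ by Lemma 4.3. $\square$

**Proof of Proposition 4.1.** Take $B:=\{W>c\}$. On $B$,

$$\sum_{j=1}^L2^jH_j=2M_0+3W\le5W.$$

By (3), the inequality of Lemma 4.2 can fail on $F^c$ by at most $2c^2+176c^2$. Multiply that inequality by $\mathbf 1_B$ and take expectations. Lemma 4.4 and (4) give

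$$\frac{a^2}2\,\mathbb E[W\mathbf 1_B]\le\frac5c\,\mathbb E[W\mathbf 1_B]+\left(16c\cdot44c^2+178c^2\cdot8Q^2\right)e^{-\Lambda}.$$

Since $n\le c$, we have $a^2/2\ge338/c$. Also $\mathbb E[W\mathbf 1_B]\ge c\Pr(B)$. Thus $333\Pr(B)\le2128Q^4e^{-\Lambda}$, and

$$\Pr(B)\le7Q^4e^{-\Lambda}.\tag{5}$$

Outside $B$ there are at most $c/2$ repairs, so the holdout does not break. By (3), link $L-1$ is never repaired, so $w_L\equiv1$.

Now consider a modified run with the same samples and random seeds, in which all coins on link $L-1$ are forced to show tails. Its queries are independent of the samples at level $L$. By Hoeffding's inequality, all of them satisfy

$$\left|\frac1n\sum_i\phi(x_{L,i})-\mathbb E_{\mathcal D}\phi\right|\le a,\tag{6}$$

except with probability $2Qe^{-2na^2}\le2Qe^{-\Lambda}$. Outside $B$ the two runs coincide.

Assume $F$, $B^c$ and (6). A scan without heads implies $|Y_j-Y_{j+1}|\le3a$ for every $j$. Hence at Step 3,

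$$|Y_1-\mathbb E_{\mathcal D}\phi|\le3a(L-1)+a.$$

An alarm implies $Y_1\ge u-a$, and a pass implies $Y_1\le u+a$. Both claimed implications follow with $r=3La$. The failure probabilities in (4), (5) and (6) sum to at most $17Q^4e^{-\Lambda}$. $\square$

**Proof of Theorem 3.1.** The samples of a new holdout have influenced no earlier decision, so we may regard them as drawn when it is built. From then on, the trainer, the selection loop and all other holdouts together act as an analyst. They ask at most $T\lceil\sqrt T\rceil\le T^2=:Q$ queries. Each alarm causes a selection, so the holdout is discarded no later than its $c$-th alarm.

At most one holdout is built per round. By Proposition 4.1, all holdouts are valid except with probability $17T^9e^{-\Lambda}=\delta$. Assume that they are. Note that $L\le\log_2T+2\le\Lambda$, and that $n\ge1$ implies $n\ge c/(4L)$. In that case,

$$a\le104\Lambda^3/\sqrt c,\qquad r\le312\Lambda^4/\sqrt c.\tag{7}$$

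Suppose $k_t$ has no holdout. Either $N_t\le2$, or $N_t\le2c$ for a value $c$ at which Step 3 failed to build one. In the latter case $c<2L$ or $a>1$, so $\sqrt c\le104\Lambda^3$ by (7). In all these cases the left side of (2) is nonpositive, and (2) holds with $U_t=1$.

Suppose $k_t$ is selected by an alarm at threshold $u$. Either $u+h=1$, or every source passed at threshold $u+h$. Hence $\max_k\mu_k(\theta_t)\le U_t$. The alarm gives $\mu_{k_t}(\theta_t)\ge u-2r_{k_t}$. Since $N_t\le2c$ and $h\le1/\sqrt{N_t}$, (7) yields

$$U_t-\mu_{k_t}(\theta_t)\le h+2r_{k_t}\le900\Lambda^4/\sqrt{N_t}.$$

If there is no alarm, every source passed at $u=0$. All risks are then zero, and (2) holds again.

Finally, if source $k$ is selected $T_k$ times, then $\sum_tN_t^{-1/2}\le2\sum_k\sqrt{T_k}\le2\sqrt{KT}$. This gives the regret bound. The last claim holds because $g_t>\Delta$ forces $N_t<(900\Lambda^4/\Delta)^2$. $\square$

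## 5. Conclusions and Future Work

Up to logarithms, following the worst source of an arbitrarily trained model costs as much as playing a stationary $K$-armed bandit. What determines the cost is the number of labels that the trainer has not yet seen.

The results are theoretical. The factor $\ln^4T$ and the constants are too large for small annotation budgets, and the correct logarithmic dependence remains open. Our lower bound concerns selection regret, and its trainer knows the distributions. It does not exclude small minimax regret for particular trainers without an embargo. Identifying such trainers, and treating metrics such as mean average precision, are natural next steps.

## References

Abernethy, J., Awasthi, P., Kleindessner, M., Morgenstern, J., Russell, C., and Zhang, J. Active sampling for min-max fairness. *ICML*, 2022.

Balseiro, S., Golrezaei, N., Mahdian, M., Mirrokni, V., and Schneider, J. Contextual bandits with cross-learning. *NeurIPS*, 2019.

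Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Cohen, E. and Lyu, X. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D. P., Yu, H., and Zhou, S. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

Haghtalab, N., Jordan, M. I., and Zhao, E. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

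Jin, C., Netrapalli, P., and Jordan, M. I. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

Soma, T., Gatmiry, K., and Jegelka, S. Optimal algorithms for group distributionally robust optimization and beyond. arXiv preprint, 2022.

Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Zang, C., Turkcan, M. K., Zussman, G., Kostic, Z., and Ghaderi, J. Adaptive data collection for robust learning across multiple distributions. *ICML*, 2025.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs

### A.1. Proof of Lemma 4.3

Condition on all samples and on $z$. Given the earlier coin outcomes, replacing $x$ by $z$ changes $Y_j$ by at most $2/n$ and leaves the other estimates unchanged. It therefore shifts the log-odds of a coin involving $Y_j$ by some $\zeta$ with

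$$|\zeta|\le\varepsilon:=\frac{2\Lambda}{na}=\frac1{13\Lambda\sqrt c}.$$

Let such a coin have outcome $\xi\in\{0,1\}$ and heads probability $q$ under $x$. Its contribution to $\ln\Gamma$ is

$$I=\xi\zeta-\ln\left(1+q(e^\zeta-1)\right).$$

By Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$, the logarithm lies between $q\zeta$ and $q(\zeta+\zeta^2)$.

Take $1\le|\lambda|\le1/(5\varepsilon)$, and put $\gamma:=5\lambda^2\varepsilon^2$ and $y:=\lambda\zeta-\gamma$. Then $|y|\le2|\lambda|\varepsilon\le1$. Conditionally on the past,

$$\mathbb E\,e^{\lambda I-\gamma\xi}\le e^{-\lambda q\zeta+|\lambda|q\varepsilon^2}\left(1+q(e^y-1)\right)\le\exp\left(q(-\gamma+y^2+|\lambda|\varepsilon^2)\right)\le1.$$

Other coins contribute to neither $\ln\Gamma$ nor $H_j$. The run has bounded length, so $\mathbb E\exp(\lambda\ln\Gamma-\gamma H_j)\le1$.

For each $b\in\{1,\dots,2c\}$, apply Markov's inequality with $\lambda=\pm1/(5\varepsilon\sqrt b)$. These values lie in the permitted range. Except with probability $2e^{-\Lambda}$, the equality $H_j=b$ implies

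$$|\ln\Gamma|\le\frac{\gamma b+\Lambda}{|\lambda|}=(1+5\Lambda)\varepsilon\sqrt b\le\frac6{13}\sqrt{b/c}.$$

A union bound over $b$ finishes the proof. $\square$

### A.2. Proof of the Upper Bound in Theorem 3.2

Every selector has regret at most $T$. We give two further bounds.

If $m\ge1$, restart R-UCB every $m$ rounds, with horizon $m$ and $\delta=1/T$. No audit sample is released during the block in which it is drawn. Theorem 3.1 therefore applies to each of the at most $2T/m$ blocks, and the expected regret is $O(T\sqrt{K/m}\,\ln^4T)$. This bound holds for every class.

Alternatively, use ordinary UCB on the training samples. Apply Hoeffding's inequality and a union bound over models, sources and sample sizes $N\le T$. With probability at least $1-1/T$, all empirical risks are within

$$\sqrt{(d+\ln(2KT^2))/(2N)}$$

of the true risks. After one visit to each source, UCB with this radius has gap at most twice the radius of the selected source. For $K\le T$, summing gives expected regret $O(\sqrt{dKT})$. For $K>T$, this follows from the trivial bound.

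Choose the best of the three selectors and use $\max\{m,T/d\}\ge(m+T/d)/2$. $\square$

### A.3. Proof of the Lower Bound in Theorem 3.2

**Instance.** Set

$$J:=\lfloor e^{d/2}\rfloor,\qquad\eta:=\frac1{8J},\qquad\Delta:=\frac1{75}\min\left\{1,\sqrt{\frac K{m+T/d}}\right\}.$$

Let $\Theta:=\{1,\dots,T\}\times\{1,\dots,J\}$, so that $|\Theta|\le e^d$. Let $\mathbb X:=\{0,1\}^\Theta$ and $\ell(\theta,X):=X(\theta)$. For each $\theta$, draw $\kappa_\theta$ independently and uniformly from $\{1,\dots,K\}$. Under $\mathcal D_k$, the coordinates are independent and $X(\theta)$ has mean $\frac12+\Delta\mathbf 1\{\kappa_\theta=k\}$. Selecting any source other than $\kappa_{\theta_t}$ costs $\Delta$.

**Trainer.** In round $t$, call the samples from rounds before $t-m$ *old*. Call the other samples drawn so far *recent*; there are at most $2m$ of them. Define

$$\Pi_k(\theta):=\prod_{X\text{ old, from source }k}(1+2\Delta)^{X(\theta)}(1-2\Delta)^{1-X(\theta)},$$

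and define $\Pi'_k(\theta)$ in the same way from the recent samples. The trainer examines $\theta=(t,1),\dots,(t,J)$ in order and accepts each with probability $\min\{1,\eta/\Pi_{\kappa_\theta}(\theta)\}$. It plays the first accepted model, or $(t,1)$ if there is none. It has received all the old samples, so this rule respects the embargo.

**Change of Measure.** Fix a selector and a candidate $\theta=(t,j)$, and drop $\theta$ from the notation. Consider the process up to the moment just before $\theta$ would be examined. Let $P_k$ be its law given $\kappa_\theta=k$. Let $P_0$ be its law when coordinate $\theta$ has mean $1/2$ under every source. The trainer has not yet used $\kappa_\theta$, so $dP_k/dP_0=\Pi_k\Pi'_k$.

Let $A$ be the event that no earlier candidate of round $t$ is accepted. Let $\hat k$ be the source that the selector would choose if shown $\theta$. The probability that $\theta$ is the first accepted model and the selection is wrong equals

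$$\frac1K\sum_k\mathbb E_0\left[\mathbf 1_A\min\{\Pi_k,\eta\}\,\Pi'_k\,\mathbf 1\{\hat k\ne k\}\right]\ \ge\ \frac\eta{2K}\sum_kP_0\left(A,\ \Pi_k\ge\eta,\ \Pi'_k\ge\tfrac12,\ \hat k\ne k\right).\tag{8}$$

We bound the failure probability of each of the four conditions, averaged over $k$.

For an earlier candidate $\theta'$, the quantity $1/\Pi_{\kappa_{\theta'}}(\theta')$ is a product of factors with conditional mean one under $P_0$. So $\theta'$ is accepted with probability at most $\eta$, and $P_0(A^c)\le J\eta=1/8$.

Under $P_0$, each factor of $\Pi_k$ is uniform on $\{1-2\Delta,1+2\Delta\}$ given the past. Its logarithm has mean in $[-4\Delta^2,0]$ and variance at most $9\Delta^2$. Let $\bar n_k$ be the expected number of old samples from source $k$. Orthogonality of martingale increments gives

$$\mathbb E_0|\ln\Pi_k|\le4\Delta^2\bar n_k+3\Delta\sqrt{\bar n_k}.$$

Since $\sum_k\bar n_k\le2T$, the average over $k$ is at most $4y+3\sqrt y$, where $y:=2T\Delta^2/K\le d/2500$. As $d\ge1$, this is at most $d/16$. Because $\ln(1/\eta)\ge d/2$, Markov's inequality gives

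$$\frac1K\sum_kP_0(\Pi_k<\eta)\le\frac18.$$

The same calculation for recent samples has $y=2m\Delta^2/K\le1/2500$, and gives

$$\frac1K\sum_kP_0(\Pi'_k<1/2)\le\frac1{16\ln2}\le\frac18.$$

Finally, $\frac1K\sum_kP_0(\hat k=k)=1/K\le1/2$.

Thus (8) is at least $\frac\eta2(1-\frac38-\frac12)=\eta/16$. The events for different $j$ are disjoint, so each round is wrong with probability at least $J\eta/16=1/128$. Averaged over $\kappa$, the expected regret is at least $T\Delta/128$, and some fixed $\kappa$ attains this bound. The claim follows because $75\cdot128<10^4$. $\square$

### A.4. Proof of Corollary 3.3

The sample $X_t$ is drawn after $\theta_t$ and $k_t$ are chosen, so $\mathbb E\,\ell(\theta_t,X_t)=\mathbb E\,\mu_{k_t}(\theta_t)$. For every fixed $\theta$, we also have $\mathbb E\,\ell(\theta,X_t)\le\max_k\mu_k(\theta)$. Hence $\mathbb E[R]$ is at most the expected online regret plus $\mathbb E[R_s]$. Theorem 3.1 with $\delta=1/T$ gives $\mathbb E[R_s]=O(\sqrt{KT}\ln^4T)$. $\square$

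### A.5. Stationarity for Nonconvex Risks

Let $\Theta=\mathbb R^p$ and $\rho>0$, and suppose each $\mu_k+\frac\rho2\|\cdot\|^2$ is convex. Suppose a sample from source $k$ yields an unbiased subgradient of $\mu_k$ with second moment at most $G^2$. Put $\mu:=\max_k\mu_k$. Stationarity is measured by the gradient of the Moreau envelope

$$\Phi(\theta):=\min_y\{\mu(y)+\rho\|y-\theta\|^2\}.$$

If $\hat\theta$ is the minimizer, then $\nabla\Phi(\theta)=2\rho(\theta-\hat\theta)$.

**Proposition A.1.** *Run R-UCB as in Corollary 3.3. Let $\theta_{t+1}=\theta_t-\eta\psi_t$, where $\psi_t$ is the stochastic subgradient obtained from $X_t$ and $\eta=1/(G\sqrt{\rho T})$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\theta_t)\|^2\le8G\sqrt{\rho/T}+O\left(\rho\sqrt{K/T}\,\ln^4T\right).$$

*Proof.* We use the argument of Davis & Drusvyatskiy (2019) with an approximate maximizer, as in Jin et al. (2020). Evaluating the envelope at $\hat\theta_t$ gives

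$$\Phi(\theta_{t+1})\le\Phi(\theta_t)+2\rho\eta\langle\hat\theta_t-\theta_t,\psi_t\rangle+\rho\eta^2\|\psi_t\|^2.$$

Given $\theta_t$ and $k_t$, weak convexity bounds the expected inner product by

$$\mu_{k_t}(\hat\theta_t)-\mu_{k_t}(\theta_t)+\frac\rho2\|\hat\theta_t-\theta_t\|^2\le g_t-\frac\rho2\|\hat\theta_t-\theta_t\|^2.$$

Here we used $\mu_{k_t}\le\mu$ and $\mu(\hat\theta_t)+\rho\|\hat\theta_t-\theta_t\|^2\le\mu(\theta_t)$. Summing over $t$ and using $0\le\Phi\le1$ gives

$$\frac\eta4\sum_t\mathbb E\|\nabla\Phi(\theta_t)\|^2\le1+\rho\eta^2G^2T+2\rho\eta\,\mathbb E[R_s].$$

Substituting $\eta$ and the bound on $\mathbb E[R_s]$ completes the proof. $\square$
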